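# Parallel Frank-Wolfe Algorithms for Non-Convex Optimization Have Only Polylogarithmic Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe algorithms access the constraint set through linear minimization, and their asynchronous variants run many such calls at once. We determine, up to logarithmic factors, how much this can help in smooth non-convex optimization. Let $d$ be the dimension, $L$ the smoothness constant, $D$ the diameter and $\Delta$ the initial suboptimality. We prove that polynomially many processors need

$$\widetilde\Omega\Big(\frac{\Delta}{\epsilon}\min\Big\{d,\frac{LD^2}{\epsilon}\Big\}\Big)$$

rounds of linear minimization to reach Frank-Wolfe gap $\epsilon$, in every dimension above a polylogarithmic threshold. The bound holds for randomized algorithms that know the objective, have unlimited computation, and receive the whole optimal face at each call. One processor attains it up to logarithmic factors. The worst-case speedup of $P$ processors is therefore at most $\log P$ times a polylogarithmic factor. The obstruction is specific to non-convexity, since randomized smoothing parallelizes convex problems in moderate dimension. The proof hides a chain of logical implications in the constraint set and reuses the same coordinates through a binary counter with secret keys.

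## 1 Introduction

The Frank-Wolfe algorithm [Frank and Wolfe, 1956; Jaggi, 2013] is a standard method for the problem

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $f$ is smooth and $\mathcal M\subset\mathbb R^d$ is compact and convex. It uses $\mathcal M$ only through a linear minimization oracle (LMO). For non-convex $f$, progress is measured by the Frank-Wolfe gap

$$g(x)=\max_{v\in\mathcal M}\langle\nabla f(x),x-v\rangle . \tag{2}$$

A gap of $\epsilon$ is reached after $O(\epsilon^{-2})$ sequential oracle calls [Lacoste-Julien, 2016; Reddi *et al.*, 2016].

[Gu *et al.*, 2019] introduced the lock-free algorithms AsySFW and AsySVFW, in which many processors call the oracle concurrently, and observed a near-linear speedup on matrix completion. Their guarantees, however, require $O(\tau\epsilon^{-2})$ calls under delay $\tau$. Since $P$ busy processors create a delay of about $P$, these guarantees give no reduction in the time spent on linear minimization. This raises the question of whether a better analysis, or a different algorithm, can give one.

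Earlier work suggests that the answer should depend on the dimension. For convex objectives, Frank-Wolfe algorithms have been parallelized through product structure [Wang *et al.*, 2016] and, on general sets, through randomized smoothing [Dubois-Taine *et al.*, 2022]. The LMO lower bounds of [Lan, 2013; Grimmer and Liu, 2026; Pokutta, 2026] concern sequential algorithms for convex problems.

For gradient oracles, parallel lower bounds are known in convex optimization [Nemirovski, 1994; Balkanski and Singer, 2018; Diakonikolas and Guzmán, 2019; Bubeck *et al.*, 2019] and in non-convex optimization [Zhou *et al.*, 2025; Liu, 2026]. These bounds match the sequential rates only while the number of rounds is at most about $\sqrt d$. [Bubeck *et al.*, 2019] showed that this threshold is real for non-smooth convex problems: beyond it, parallel algorithms improve on gradient descent. Table 1 summarizes the closest results.

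| Reference | Objective | Oracle | Parallel | Bound | Dimension |
|---|---|---|---|---|---|
| [Lacoste-Julien, 2016] | Non-convex | LMO | No | $O(\epsilon^{-2})$ calls | Any |
| [Gu *et al.*, 2019] | Non-convex | LMO | Delay $\tau$ | $O(\tau\epsilon^{-2})$ calls | Any |
| [Lan, 2013] | Convex | LMO | No | $\Omega(\min\{d,\epsilon^{-1}\})$ calls | Any |
| [Bubeck *et al.*, 2019] | Non-smooth convex | Gradient | Yes | $\widetilde\Omega(\epsilon^{-2})$ rounds | $\widetilde\Omega(\epsilon^{-4})$ |
| [Zhou *et al.*, 2025] | Non-convex | Gradient | Yes | $\Omega(\epsilon^{-2})$ rounds | $\widetilde\Omega(\epsilon^{-4})$ |
| Theorem 1 | Non-convex, known | LMO | Yes | $\widetilde\Omega(\epsilon^{-1}\min\{d,\epsilon^{-1}\})$ rounds | At least polylog |

Table 1: Representative bounds. In each row, $\epsilon$ is the accuracy measure of that work.

In this paper, we show that non-convex Frank-Wolfe optimization has no such range of moderate dimensions where parallelism helps. For example, take $L=D=\Delta=1$ and $d=1/\epsilon$. Then every algorithm with polynomially many processors needs $\widetilde\Omega(d^2)$ rounds, and the classical algorithm on one processor is already optimal up to logarithmic factors.

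**Contributions.**

1. Our main result is a lower bound on the number of parallel LMO rounds in every dimension above a polylogarithmic threshold (Theorem 1). It uses one explicit piecewise quadratic objective.
2. A short sequential upper bound (Theorem 2) shows that the lower bound is nearly tight. Consequently, the worst-case speedup is polylogarithmic, and a nearly linear dependence on the delay is unavoidable for every asynchronous algorithm.

**Organization.** Section 2 presents the parallel model and the hard instance. Section 3 explains the difficulties and states the results. Section 4 concludes. The detailed proofs are in the Appendix.

## 2 Parallel Frank-Wolfe Algorithms and a Hard Instance

We first define the class of algorithms, then construct the instance, and finally discuss its ingredients.

### 2.1 The Parallel Model

An algorithm is given a complete description of $f$ and the feasible point $0\in\mathcal M$. In each round it submits at most $P$ nonzero vectors $c\in\mathbb R^d$. For each of them it receives a point of the face

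$$F_{\mathcal M}(c)=\arg\min_{v\in\mathcal M}\langle c,v\rangle .$$

The queries and the output may depend in any way on earlier rounds and on random bits. Computation is free. The model therefore covers stochastic gradients, variance reduction, away steps, full correction and randomized smoothing. In the lower bound we let the algorithm receive the entire face.

### 2.2 The Hard Instance

Fix integers $n,m\ge1$ and a positive multiple $k$ of 16. The instance has $N=2^n$ *stages* $s=0,\dots,N-1$. To advance by one stage, an algorithm has to discover $m$ random sets and then one random key.

**Counter.** The *level* $\ell(t)$ of $t\in\{1,\dots,N-1\}$ is the position of its lowest nonzero binary digit, counted from 0. Define

$$I(0)=\emptyset,\qquad I(s)=I(s-2^{\ell(s)})\cup\{s\}.$$

Thus $t\in I(s)$ exactly when $s$ and $t$ agree in all digits at positions $\ge\ell(t)$. The members of $I(s)$ have distinct levels. Put

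$$V_\ell=2n(2+1/n)^\ell,\qquad h=\lceil\log_2(256n)\rceil .$$

Two numbers belong to the same *register* if they have the same level $\ell$ and are congruent modulo $2^{\ell+h}$. We write $a(t)$ for the register of $t$ and set $V_{a(t)}=V_{\ell(t)}$. There are at most $n2^{h-1}\le256n^2$ registers.

**Secrets.** Let $d_0=2^{17}mk$, and call the elements of $\{1,\dots,d_0\}$ *cells*. Draw the following independently and uniformly:

- a *key* $z_t\in\{\pm k^{-1/2}\}^k$ for each $1\le t<N$;
- a set $A_{s,i}$ of $k$ cells for each $0\le s<N-1$ and $1\le i\le m$.

List these $Q=(N-1)(m+1)$ *secrets* as

$$(\omega_1,\dots,\omega_Q)=(A_{0,1},\dots,A_{0,m},z_1,A_{1,1},\dots,A_{N-2,m},z_{N-1}).$$

**Objective.** The variable is $x=(b,p,u,q,r)$. It has blocks $b_a,p_a\in\mathbb R^k$ for each register $a$, together with $u,q\in\mathbb R^{d_0}$ and $r\in\mathbb R$. Let $\lambda=4mk$ and $\theta=1/(32\lambda)$. Define $H$ by $H(0)=0$ and $H'(t)=\min\{1,\max\{0,t/\theta\}\}$. The objective involves no secret:

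$$\phi(x)=r-\sum_a\langle p_a,b_a\rangle-\sum_{j=1}^{d_0}H(u_j)+\frac\lambda2\|q\|^2 . \tag{3}$$

**Moves.** For a set $A$ of cells, let $e_A=\mathbf 1_A/|A|$. A *conclusion* is a vector $(p,u,q)$ of one of two kinds:

- $[B]=(0,\ e_B/16,\ e_B)$, for a set $B$ of $k/16$ cells;
- $[a,z]$, which has $p_a=z/16$ and all other entries zero, for a register $a$ and $z\in\{\pm k^{-1/2}\}^k$.

A *move* $w$ has a cost $r_w$ and a vector $(p_w,u_w,q_w)$, obtained by adding a *premise* to the $u$-part of a conclusion. Table 2 lists the moves of stage $s$. The last stage has only the idle move and the decoys.

| Move | Premise | Conclusion | Cost | Rank |
|---|---|---|---|---|
| Idle | $0$ | None | $0$ | $s(m+1)$ |
| Link $1$ | $0$ | $[B]$, $B\subset A_{s,1}$ | $-3/4$ | $s(m+1)+1$ |
| Link $i$, $2\le i\le m$ | $e_{A_{s,i-1}}$ | $[B]$, $B\subset A_{s,i}$ | $1/4$ | $s(m+1)+i$ |
| Exit | $e_{A_{s,m}}$ | $[a(s+1),z_{s+1}]$ | $1/4$ | $(s+1)(m+1)$ |
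| Decoy | $0$ or $\frac1{16}e_{B'}+\frac{15}{16}e_T$ | Any | $1/4$ | $s(m+1)$ |

Table 2: The moves of stage $s$. In a decoy, $B'$ and $T$ are arbitrary sets of $k/16$ and $d_0/32$ cells.

**Constraint set.** An *atom* is specified by a stage $s$, a move $w$ of that stage, a vector $\xi=(\xi_a)$ and a number $r$. The vector $\xi$, called the *shield*, satisfies $\|\xi_a\|\le V_a$ for all $a$ and $\xi_{a(t)}=0$ for $t\in I(s)$. The atom is the point $(p,u_w,q_w,r)$, where

$$p=\sum_{t\in I(s)}4V_{\ell(t)}z_t+\xi+p_w,\qquad 3\sum_{t\in I(s)}V_{\ell(t)}+2\sum_a\|\xi_a\|+r_w\ \le\ r\ \le\ 7n^2N. \tag{4}$$

Here $z_t$ is placed in register $a(t)$, and we say that the atom *reads* $z_t$. The lower limit on $r$ is the atom's *cost*. It is below the upper limit because

$$\sum_aV_a\le\sum_{\ell<n}2^{n-1-\ell}V_\ell\le 2n^2N. \tag{5}$$

An atom has the rank of its move. Define

$$\mathcal K_j=\{b:\|b_a\|\le1\text{ for all }a\}\times\operatorname{conv}\{\text{atoms of rank at most }j\},\qquad \mathcal K=\mathcal K_Q .$$

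Each $\mathcal K_j$ is compact and convex, contains $0$, and depends only on $\omega_1,\dots,\omega_j$. The hard instance is $(\phi,\mathcal K)$, after a rescaling and a small enlargement.

### 2.3 Discussions

1. **Meaning of the moves:** Put $y_j=H'(u_j)$, and call a set $A$ *lit* if $\langle y,e_A\rangle\ge15/16$. When the premise of a link is lit, the link is a descent direction until its conclusion carries enough weight. The links therefore enforce the implications "if $A_{s,i-1}$ is lit, then $A_{s,i}$ is lit". Once $A_{s,m}$ is lit, the exit pulls $b$ toward the next key. Decoys and shields conceal the atoms that depend on undiscovered secrets.
2. **Origin of the ingredients:** Revealing one random object per round goes back to [Karp *et al.*, 1988; Nemirovski, 1994]. Decoys and shields play the role of the wall function of [Bubeck *et al.*, 2019]. Saturating nonlinearities drive the chain of [Carmon *et al.*, 2020]. Storing random sets so that additions cannot erase them is the principle of the filter of [Bloom, 1970].

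## 3 Complexity Analysis

We first give the assumptions, then describe the difficulties together with the two lemmas that resolve them, and finally state the results.

### 3.1 Basic Assumptions and Notations

**Assumption 1 (Smoothness)** *The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.*

**Assumption 2 (Boundedness)** *The set $\mathcal M$ is compact and convex, contains $0$, and has diameter at most $D$. Moreover, $f(0)-\min_{\mathcal M}f\le\Delta$ and $\|\nabla f\|\le G$ on $\mathcal M$.*

We take $G\ge LD$ and $\epsilon\le\Delta\le LD^2$. The parameter $G$ appears only inside logarithms. Larger values of $\Delta$ are of no interest, because every point of $F_{\mathcal M}(\nabla f(0))$ has suboptimality at most $LD^2$.

Lock-free iterates can leave the feasible set [Gu *et al.*, 2019], so we accept slightly infeasible outputs.

**Definition 1** *A point $x\in\mathbb R^d$ is an $\epsilon$-solution if $g(x)\le\epsilon$ and $\operatorname{dist}(x,\mathcal M)\le\epsilon/(LD)$.*

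**Notations.**

- $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is its unit ball.
- $R_P$ is the least number of rounds in which some algorithm with $P$ queries per round finds an $\epsilon$-solution with probability at least $1/2$, for every instance and every valid oracle.
- $\Lambda=\log_2(\Delta/\epsilon)$ and $\Gamma=\ln(Pd\Delta/\epsilon)$.
- A tilde hides powers of $\ln(dGD/\epsilon)$.

### 3.2 Difficulties of the Lower Bound Analysis

**Random Probing:** An LMO is a global oracle, so a random query can expose a part of the set that is far from everything seen so far. We need a known substitute for each undiscovered atom, for queries of any size and sign.

For a query $c=(c_b,c_p,c_u,c_q,c_r)$, let $T(c)$ consist of the $d_0/32$ cells where $c_u$ is smallest, with ties broken by index. We say that $c$ *misses* a set $A$, or a key $z_t$, if respectively

$$|A\cap T(c)|\le k/16,\qquad \langle c_{p,a(t)},z_t\rangle\ge-\tfrac14\|c_{p,a(t)}\| .$$

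**Lemma 1** *A fixed query misses any given secret with probability at least $1-e^{-k/512}$. If $j\geq1$ and $c$ misses $\omega_j,\dots,\omega_Q$, then $\langle c,\cdot\rangle$ has the same minimum over $\mathcal K$ as over $\mathcal K_j$.*

**False Stationary Points:** The substitutes are feasible, so an algorithm can mix them into its output and try to cancel the signal that points to the next secret. Two features prevent this. All atoms have $u\ge q/16\ge0$, so their contributions to a cell cannot cancel. Also, $H'$ saturates, so each implication restores the signal to full strength. A chain of length $m$ then fits into $O(mk)$ dimensions and lowers the objective by only $O(1)$.

**Reuse of Coordinates:** The number of stages can be far larger than $d$, so different stages must share cells and registers. We must rule out stationary mixtures of stages. The weights $V_\ell$ grow slightly faster than $2^\ell$, which leaves a margin at every binary carry. Keys that share a register differ in a much higher digit, which makes interference between them expensive. As a result, every approximate stationary point contains the last key.

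**Lemma 2** *For every choice of the secrets, if $x\in\mathcal K$ has Frank-Wolfe gap at most $2^{-12}/n$ for $(\phi,\mathcal K)$, then $\langle z_{N-1},b_{a(N-1)}\rangle\ge15/16$.*

**Ties:** An undiscovered atom can tie with its substitute, and the optimal face would then reveal it. We enlarge each $\mathcal K_j$ by a small ball whose radius decreases with $j$. This makes the comparison strict.

### 3.3 Round Complexity Analysis

**Parallel algorithms:** We first give the main result.

**Theorem 1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\epsilon\le\Delta\le LD^2$ and $d\ge C_0\Lambda^2\Gamma$. There exist a fixed function $f$ and a random set $\mathcal M$, always satisfying Assumptions 1 and 2, such that every algorithm with $P$ queries per round and at most*

$$c_0\,\frac{\Delta}{\epsilon\Lambda^3}\,\min\Big\{\frac d\Gamma,\ \frac{LD^2}{\epsilon\Lambda}\Big\} \tag{6}$$

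*rounds finds an $\epsilon$-solution with probability at most $(\epsilon/(d\Delta))^2$. This holds even if each query returns the entire optimal face.*

**Sequential algorithms:** To measure the speedup, we need a benchmark for one processor.

**Theorem 2** *Under Assumptions 1 and 2, a deterministic sequential algorithm finds $x\in\mathcal M$ with $g(x)\le\epsilon$ using*

$$O\Big(\min\Big\{\frac{LD^2\Delta}{\epsilon^2},\ \frac{d\Delta}{\epsilon}+d\ln\frac{4GD}{\epsilon}\Big\}\Big)$$

*oracle calls.*

The first term is the rate of [Lacoste-Julien, 2016]. The second comes from a center-of-gravity argument, which is efficient in oracle calls but not in computation.

**Corollary 1** *Under the conditions of Theorem 1,*

$$R_1/R_P=O\big(\Gamma\,\Lambda^3\ln(GD/\epsilon)\big).$$

*In particular, if $P$ is at most polynomial in $dGD/\epsilon$, then*

$$R_P=\widetilde\Theta\Big(\frac\Delta\epsilon\min\Big\{d,\frac{LD^2}\epsilon\Big\}\Big).$$

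*Proof.* By Theorem 1, $R_P$ exceeds (6). Compare this with Theorem 2, using $R_P\le R_1$ and $\Lambda=O(\Gamma)$. ∎

**Asynchronous algorithms:** A delay bound $\tau$ permits the schedule in which query $t$ sees only the answers to queries $1,\dots,t-\tau-1$.

**Corollary 2** *Suppose the conditions of Theorem 1 hold with $P=\tau+1$, where $\tau$ is at most polynomial in $dGD/\epsilon$. On this schedule, every algorithm that succeeds with probability at least $1/2$ on all instances needs*

$$\widetilde\Omega\Big((\tau+1)\,\frac\Delta\epsilon\min\Big\{d,\frac{LD^2}\epsilon\Big\}\Big)$$

*oracle calls in the worst case.*

*Proof.* Each block of $\tau+1$ consecutive queries can be submitted in one round, so more than $(\tau+1)(R_{\tau+1}-1)$ calls are needed. The proof of Theorem 1 gives $R_{\tau+1}-1\ge Q-1$, and $Q-1$ is at least (6). ∎

**Remark 1** *The factor $\tau\epsilon^{-2}$ in the guarantees of [Gu et al., 2019] is thus necessary, up to logarithms, once $d\ge\widetilde\Omega(LD^2/\epsilon)$. This is consistent with their experiments, which concern one structured problem and also parallelize the gradient computations.*

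**Convex objectives:** For comparison, we record a consequence of the method of [Dubois-Taine *et al.*, 2022], combined with the Gaussian smoothing estimate of [Duchi *et al.*, 2012].

**Proposition 1** *If $f$ is also convex, then $\widetilde O\big(d^{1/4}\sqrt{LD^2/\epsilon}\big)$ rounds suffice with $P$ polynomial in $dGD/\epsilon$.*

**Remark 2** *Let $d=LD^2/\epsilon$. Every convex instance is solved in $\widetilde O(d^{3/4})$ rounds. Non-convex instances need $\widetilde\Omega(d^2)$ rounds when $\Delta=LD^2$. They need $\widetilde\Omega(d)$ rounds even when the starting point is within $C_0\epsilon$ of the global minimum value.*

## 4 Conclusion

We have determined the parallel LMO complexity of smooth non-convex optimization up to logarithmic factors, in all dimensions above a polylogarithmic threshold. In the worst case, polynomially many processors are essentially no faster than one. A proof of a polynomial speedup in oracle rounds must therefore use further structure of the objective or the constraint set. We have not optimized the logarithmic factors, and the exact dependence on $P$ remains open.

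## Appendix

### A Proof of Lemma 1

For a fixed query $c$ and a random set $A$, the size $|A\cap T(c)|$ is hypergeometric with mean $k/32$. By the inequality of [Hoeffding, 1963], which also holds for sampling without replacement, it exceeds $k/16$ with probability at most $\exp(-2k/32^2)=e^{-k/512}$. For a random key $z$ and any fixed $v\in\mathbb R^k$, the same inequality gives

$$\Pr\big[\langle v,z\rangle>\tfrac14\|v\|\big]\le e^{-k/32}. \tag{7}$$

This proves the first claim.

For the second claim, take an atom of rank greater than $j$. We find an atom of smaller rank whose cost is no larger and whose $(p,u,q)$-part has no larger inner product with $c$. Because the cost does not increase, (4) lets us keep the same $r$, so the sign of $c_r$ is irrelevant. Repeating the replacement proves the claim.

*Case 1: the move is an exit or a link with $i\ge2$.* Its premise is $e_A$, where the index of the secret $A$ is one less than the rank. This index is at least $j$, so $c$ misses $A$. Choose $B'\subset A$ of size $k/16$ containing $A\cap T(c)$. Since $A\setminus B'$ is disjoint from $T(c)$,

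$$\langle c_u,e_A\rangle=\big\langle c_u,\tfrac1{16}e_{B'}+\tfrac{15}{16}e_{A\setminus B'}\big\rangle\ge\big\langle c_u,\tfrac1{16}e_{B'}+\tfrac{15}{16}e_{T(c)}\big\rangle .$$

Replace the move by the decoy with this last premise and the same conclusion. The cost is unchanged and the rank decreases.

*Case 2: the move is idle, a decoy, or a first link.* The rank is at most $s(m+1)+1$, so $s(m+1)\ge j$. Hence $s\ge1$, and $c$ misses $z_s=\omega_{s(m+1)}$.

Let $a=a(s)$ and pass to stage $s-2^{\ell(s)}$. This removes the term $4V_az_s$ and frees register $a$. Set $\xi_a=-V_ac_{p,a}/\|c_{p,a}\|$, or $\xi_a=0$ if $c_{p,a}=0$. Then

$$\langle c_{p,a},\xi_a\rangle=-V_a\|c_{p,a}\|\le\langle c_{p,a},4V_az_s\rangle,$$

and the cost falls by at least $V_a\ge2$. Idle moves and decoys exist in every stage. A first link is replaced by the decoy with premise $0$ and the same conclusion, which adds only 1 to the cost. The rank decreases. ∎

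### B Proof of Lemma 2

Fix $x=(b,p,u,q,r)\in\mathcal K$ with gap $g\le2^{-12}/n$. Put

$$\delta_t=1-\langle z_t,b_{a(t)}\rangle\ge0,\qquad\kappa=\frac1{16n}.$$

We assume that $\delta_{N-1}>\kappa$ and derive a contradiction.

#### B.1 Prices and the gap

Every atom satisfies $u\ge q/16\ge0$ and $\|u\|_1\le2$, and so does $x$. With $y_j=H'(u_j)\in[0,1]$, we have

$$\nabla\phi(x)=(-p,-b,-y,\lambda q,1),\qquad\|y\|_1\le2/\theta=256mk .$$

Thus $\langle y,e_T\rangle\le1/16$ for every set $T$ of $d_0/32=4096mk$ cells. Define the *price* of a move by

$$\pi(w)=r_w-\langle p_w,b\rangle-\langle y,u_w\rangle+\lambda\langle q,q_w\rangle .$$

A premise lowers the price by at most 1, a decoy premise by at most $1/8$, and a conclusion by at most $1/16$. Table 2 therefore gives the following facts.

- **(P1)** The idle move has price 0. Every move has $\pi(w)\ge-1+\lambda\langle q,q_w\rangle\ge-1$.
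- **(P2)** Every decoy has price at least $1/16$.
- **(P3)** If $i=1$ or $A_{s,i-1}$ is lit, then link $i$ of stage $s$ with conclusion $[B]$ has price at most $-11/16+\lambda\langle q,e_B\rangle$.
- **(P4)** If $A_{s,m}$ is lit, then the exit of stage $s$ has price at most $-5/8$.

Define

$$U(s)=\sum_{t\in I(s)}V_{\ell(t)}(4\delta_t-1),\qquad\pi^*=\min_{s,w}\{U(s)+\pi(w)\},$$

where $w$ ranges over the moves of stage $s$. By (4), the inner product of $(-b,-y,\lambda q,1)$ with an atom is at least $U(s)+\pi(w)+\sum_a\|\xi_a\|$. Equality holds when $\xi=0$ and $r$ equals the cost. The minimum over all atoms is therefore $\pi^*$.

Write $(p,u,q,r)$ as the mean of a finitely supported random atom with data $(s,w,\xi)$. All probabilities in Appendix B refer to this random atom. Let $X=U(s)+\pi(w)-\pi^*\ge0$. Since $\mathcal K$ is a product set,

$$g\ \ge\ \sum_a\big(\|p_a\|-\langle p_a,b_a\rangle\big)+\mathbb E\sum_a\|\xi_a\|+\mathbb EX, \tag{8}$$

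and every term on the right is nonnegative. Comparison with the idle move of the same stage gives $X\ge\pi(w)$. By (P2),

$$\Pr[w\text{ is a decoy}]\le16\,\mathbb EX. \tag{9}$$

#### B.2 The mixture concentrates on one stage

We decode a stage $\sigma=\sum_\ell\sigma_\ell2^\ell$ from $b$. For $\ell=n-1,\dots,0$, put

$$t_\ell=2^\ell+\sum_{j>\ell}\sigma_j2^j,$$

and set $\sigma_\ell=1$ if $\delta_{t_\ell}\le\kappa$ and $\sigma_\ell=0$ otherwise. Our assumption on $\delta_{N-1}$ implies $\sigma<N-1$. If $\ell^*$ is the position of the lowest zero digit of $\sigma$, then $t_{\ell^*}=\sigma+1$.

Let $\mu_\ell$ be the probability that $s\ne\sigma$ and that their highest differing digit is at position $\ell$. Define

$$S_0=\sum_{\ell:\sigma_\ell=0}\mu_\ell V_\ell,\qquad S_1=\sum_{\ell:\sigma_\ell=1}\mu_\ell V_\ell,\qquad S=S_0+S_1,$$

and let $\beta=\Pr[s=\sigma,\ w\text{ is the exit}]$. Since $V_\ell\ge2n$, we have $\Pr[s\ne\sigma]\le S/(2n)$.

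*Earlier stages.* Suppose the highest differing digit is at a position $\ell$ with $\sigma_\ell=1$. Then $I(s)$ and $I(t_\ell)$ have the same members of level greater than $\ell$. The only other member of $I(t_\ell)$ is $t_\ell$, and the other members of $I(s)$ have distinct levels below $\ell$. The weights satisfy

$$V_\ell-\sum_{j<\ell}V_j=\frac{V_\ell+nV_0}{n+1}\ge\frac{V_\ell}{2n}+1 .$$

Using $\pi^*\le U(t_\ell)$, $\delta_{t_\ell}\le\kappa$ and (P1), we obtain

$$X\ge(1-4\kappa)V_\ell-\sum_{j<\ell}V_j-1\ge4\kappa V_\ell .$$

Taking expectations and using (8) gives

$$4\kappa S_1\le g. \tag{10}$$

*Later stages.* For each $\ell$ with $\sigma_\ell=0$, consider the register $a(t_\ell)$. These registers are distinct, since their levels are. The key $z_{t_\ell}$ is read with probability exactly $\mu_\ell$. Separating these reads and the exit of stage $\sigma$, we write

$$p_{a(t_\ell)}=\Big(4V_\ell\mu_\ell+\frac\beta{16}\mathbf 1[\ell=\ell^*]\Big)z_{t_\ell}+\zeta_\ell .$$

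The remainders $\zeta_\ell$ have three sources. We bound the norms of each source, summed over $\ell$.

1. *Reads of other keys in the same register.* The index of such a key differs from $t_\ell$ at a position at least $\ell+h$. The stage that reads it differs from $\sigma$ at that position too. The total is at most
$$\sum_\ell4V_\ell\sum_{j\ge\ell+h}\mu_j\le4\sum_j\mu_jV_j\,2^{1-h}\le\kappa S/2 .$$
2. *Shields.* The total is at most $\mathbb E\sum_a\|\xi_a\|$.
3. *Conclusions of decoys and of exits of other stages.* By (9), the total is at most
$$\tfrac1{16}\big(\Pr[w\text{ is a decoy}]+\Pr[s\ne\sigma]\big)\le\mathbb EX+\kappa S/2 .$$

For these values of $\ell$ we have $\delta_{t_\ell}>\kappa$ and $\|z_{t_\ell}-b_{a(t_\ell)}\|\le2$. Hence

$$\sum_a\big(\|p_a\|-\langle p_a,b_a\rangle\big)\ge\sum_{\ell:\sigma_\ell=0}\langle p_{a(t_\ell)},z_{t_\ell}-b_{a(t_\ell)}\rangle\ge\kappa\Big(4S_0+\frac\beta{16}\Big)-2\sum_{\ell:\sigma_\ell=0}\|\zeta_\ell\| .$$

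The three estimates and (8) now give $\kappa(4S_0+\beta/16)\le2g+2\kappa S$. Adding (10) yields $2S+\beta/16\le3g/\kappa=48ng$. Therefore

$$\Pr[s\ne\sigma]\le12g,\qquad\beta\le768ng\le3/16. \tag{11}$$

#### B.3 The implications fire

Let $\mathcal E$ be the event that $s=\sigma$ and $w$ is a link. Put $\nu=\Pr[\mathcal E]$ and $q^\circ=\mathbb E[q_w\mathbf 1_{\mathcal E}]$. Then $0\le q^\circ\le q$ and $\|q^\circ\|_1=\nu$. The support of $q^\circ$ lies in $\bigcup_iA_{\sigma,i}$, which has at most $mk$ cells. By (8), (P1) and the Cauchy-Schwarz inequality,

$$g\ge\mathbb E[X\mathbf 1_{\mathcal E}]\ge\mathbb E[\pi(w)\mathbf 1_{\mathcal E}]\ge-\nu+\lambda\|q^\circ\|^2\ge-\nu+4\nu^2 .$$

This forces $\nu<1/3$. Together with (9) and (11), it gives

$$\Pr[s=\sigma,\ w\text{ is idle}]\ge1-\tfrac13-\tfrac3{16}-28g\ge\tfrac13 .$$

On this event $X=U(\sigma)-\pi^*$, so $U(\sigma)-\pi^*\le3g$. Consequently, *every* move $w'$ of stage $\sigma$ satisfies

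$$\pi(w')\ge\pi^*-U(\sigma)\ge-3g>-1/8. \tag{12}$$

We show by induction on $i$ that $A_{\sigma,i}$ is lit. Suppose that $i=1$ or that $A_{\sigma,i-1}$ is lit. By (P3) and (12), $\lambda\langle q,e_B\rangle>1/2$ for every $B\subset A_{\sigma,i}$ of size $k/16$. Thus fewer than $k/16$ cells of $A_{\sigma,i}$ have $q_j\le1/(2\lambda)$. Each remaining cell has $u_j\ge q_j/16>\theta$, and so $y_j=1$. Hence $A_{\sigma,i}$ is lit.

In particular, $A_{\sigma,m}$ is lit. By (P4), the exit of stage $\sigma$ has price at most $-5/8$, which contradicts (12). Therefore $\delta_{N-1}\le\kappa\le1/16$. ∎

### C Proof of Theorem 1

**Parameters.** Let $n$ be the largest integer with $n^32^n\le2^{-29}\Delta/\epsilon$, and set

$$k=2^{11}\lceil\Gamma\rceil,\qquad m=\Big\lfloor2^{-29}\min\Big\{\frac dk,\frac{LD^2}{n\epsilon}\Big\}\Big\rfloor,\qquad\alpha=2^{14}n\epsilon,\qquad W=n^2N+m .$$

For $C_0$ large enough, $1\le n\le\Lambda$ and $m\ge1$. The dimension of $\mathcal K$ is then at most $512n^2k+2^{18}mk+1\le d$. We also have

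$$\alpha n^2N\le2^{-15}\Delta,\qquad\alpha W\le LD^2/128^2,\qquad Q\le d\Delta/\epsilon. \tag{13}$$

The maximality of $n$ gives $N\ge2^{-33}\Delta/(\epsilon\Lambda^3)$. Since $Q-1\ge Nm/2$, the quantity (6) is at most $Q-1$ when $c_0$ is small enough. It remains to treat algorithms with at most $Q-1$ rounds.

**Rescaling.** Define a linear embedding into $\mathbb R^d$, padded with zeros, by

$$\Psi x=\sqrt{\alpha/L}\,\Big((\sqrt{V_a}\,b_a)_a,\ (p_a/\sqrt{V_a})_a,\ u/\sqrt\theta,\ \sqrt\lambda\,q,\ r/\sqrt W\Big).$$

Set $f(\Psi x)=\alpha\phi(x)$, and let $f$ ignore the padding coordinates. The terms of (3) involve disjoint blocks of variables, and each has an $L$-Lipschitz gradient after this rescaling. So Assumption 1 holds. Moreover, $\|\nabla f(0)\|=\sqrt{\alpha LW}\le LD/128$.

Every point of $\mathcal K$ satisfies

$$\|b_a\|\le1,\quad\|p_a\|\le5V_a,\quad\|u\|^2\le\|u\|_1\|u\|_\infty\le6/k,\quad\|q\|^2\le16/k,\quad|r|\le7n^2N .$$

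By (5) and (13),

$$\|\Psi x\|^2\le\frac\alpha L\big(101n^2N+832m\big)\le\frac{900\,\alpha W}{L}\le(D/4)^2 .$$

**The constraint set.** Let $\rho=\epsilon/(LD)\le D/4$, and define

$$\mathcal M_j=\operatorname{conv}\bigcup_{i=0}^j\Big(\Psi\mathcal K_i+\frac{\rho}{i+1}\mathbb B\Big),\qquad\mathcal M=\mathcal M_Q .$$

Then $0\in\Psi\mathcal K\subset\mathcal M\subset\Psi\mathcal K+\rho\mathbb B\subset(D/2)\mathbb B$. On $(3D/4)\mathbb B$ we have $\|\nabla f\|\le LD\le G$.

To bound the initial suboptimality, note that $\phi(x)\ge r-\langle p,b\rangle-\sum_ju_j$ on $\mathcal K$. For fixed $b$ the right side is linear. On each atom it is at least

$$-\sum_{\ell<n}V_\ell-1\ge-2n(2N-1)-1\ge-4nN .$$

Thus $f\ge-4nN\alpha-\rho LD\ge-\Delta$ on $\mathcal M$ by (13), while $f(0)=0$. So Assumption 2 holds.

**A solution reveals the last key.** Let $\hat x$ be an $\epsilon$-solution. Choose $x\in\mathcal K$ with $\|\hat x-\Psi x\|\le2\rho$. For every $v\in\Psi\mathcal K$,

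$$\langle\nabla f(\Psi x),\Psi x-v\rangle\le\langle\nabla f(\hat x),\hat x-v\rangle+2\rho LD+2\rho L\cdot\frac D2\le4\epsilon .$$

The gap of $x$ for $(\phi,\mathcal K)$ is therefore at most $4\epsilon/\alpha=2^{-12}/n$, and Lemma 2 applies.

Let $\hat b$ be the block of $\hat x$ that corresponds to $b_{a(N-1)}$, divided by $\sqrt{\alpha V_0/L}$. Then $\|\hat b-b_{a(N-1)}\|\le2\rho\sqrt{L/(\alpha V_0)}\le1/16$. Hence

$$\langle z_{N-1},\hat b\rangle\ge\tfrac78>\tfrac14\|\hat b\|. \tag{14}$$

**One secret per round.** Suppose that $c\ne0$ and that $\Psi^{\top}c$ misses $\omega_j,\dots,\omega_Q$. By Lemma 1, $\langle c,\cdot\rangle$ has the same minimum over all the sets $\Psi\mathcal K_i$ with $i\ge j$. The added radii decrease strictly, so a minimizer over $\mathcal M$ puts no weight on the enlarged sets with $i>j$. Therefore

$$F_{\mathcal M}(c)=F_{\mathcal M_j}(c). \tag{15}$$

Consider an auxiliary run, with the same random bits, in which round $j$ is answered by $F_{\mathcal M_j}$. We extend the algorithm arbitrarily to inconsistent answers. Since $\mathcal M_j$ depends only on $\omega_1,\dots,\omega_j$, the auxiliary queries of round $j$ are independent of $\omega_j,\dots,\omega_Q$. The auxiliary output is independent of $\omega_Q=z_{N-1}$.

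By Lemma 1 and a union bound, outside an event of probability $(Q-1)PQe^{-k/512}$, every auxiliary query $c$ of every round $j$ is such that $\Psi^\top c$ misses $\omega_j,\dots,\omega_Q$. In that case (15) shows, by induction on the rounds, that the auxiliary and real runs coincide. By (7), the auxiliary output satisfies (14) with probability at most $e^{-k/32}$. The success probability of the real run is thus at most

$$PQ^2e^{-k/512}\le P\Big(\frac{d\Delta}\epsilon\Big)^2\Big(\frac{Pd\Delta}\epsilon\Big)^{-4}\le\Big(\frac\epsilon{d\Delta}\Big)^2 .\qquad∎$$

### D Proof of Theorem 2

While $g(x)>\epsilon$, a Frank-Wolfe step of size $\epsilon/(LD^2)$ lowers $f$ by at least $\epsilon^2/(2LD^2)$. This gives the first bound.

For the second bound, we apply the center-of-gravity method of Levin and Newman to the universal barrier of [Nesterov and Nemirovskii, 1994]. For a convex body $C$ and $x\in\operatorname{int}C$, let

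$$C^x=\{c:\langle c,v-x\rangle\le1\text{ for all }v\in C\}.$$

Integration over level sets gives

$$d!\operatorname{vol}(C^x)=\int_{\mathbb R^d}\exp\Big(-\max_{v\in C}\langle c,v-x\rangle\Big)\,dc .$$

Differentiating in $x$ and integrating over level sets again shows that $\nabla_x\ln\operatorname{vol}(C^x)$ equals $d+1$ times the centroid of $C^x$. The volume tends to infinity as $x$ approaches the boundary, because $C^x$ contains a fixed ball and a point of norm $1/\operatorname{dist}(x,\partial C)$.

Set $\rho=\epsilon/(2G)\le D/2$ and $\mu=\epsilon/(2d+2)$, and start from $\mathcal V_0=\{0\}$. At step $t$, put $C_t=\operatorname{conv}\mathcal V_t+\rho\mathbb B$, and let $x_t$ attain

$$\Phi_t=\min_{x\in\operatorname{int}C_t}\big\{f(x)+\mu\ln\operatorname{vol}(C_t^x)\big\}.$$

By first-order optimality, the centroid of $C_t^{x_t}$ is $\bar c=-2\nabla f(x_t)/\epsilon$. Query $v_t\in F_{\mathcal M}(\nabla f(x_t))$, taking $v_t=0$ if the gradient vanishes.

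*Stopping.* Suppose that

$$\langle\nabla f(x_t),x_t-v_t\rangle+\rho\|\nabla f(x_t)\|\le\epsilon/2 .$$

Output a point $x'\in\operatorname{conv}\mathcal V_t\subset\mathcal M$ within distance $\rho$ of $x_t$. For every $v\in\mathcal M$ we have $\langle\nabla f(x_t),x'-v\rangle\le\epsilon/2$. Hence $g(x')\le\epsilon/2+L\rho D\le\epsilon$.

*Progress.* Otherwise put $\mathcal V_{t+1}=\mathcal V_t\cup\{v_t\}$. The point $v'=v_t+\rho\bar c/\|\bar c\|$ lies in $C_{t+1}$ and satisfies $\langle\bar c,v'-x_t\rangle>1$. So $C_{t+1}^{x_t}$ lies in the intersection of $C_t^{x_t}$ with a halfspace that excludes its centroid. By [Grünbaum, 1960], such an intersection has at most a fraction $1-1/e$ of the volume. Therefore $\Phi_{t+1}\le\Phi_t-0.4\mu$.

*Number of steps.* On $\mathcal M+\rho\mathbb B$ we have $f\ge f(0)-\Delta-\epsilon$. Also $C_t^x\supset(2D)^{-1}\mathbb B$ and $C_0^0=\rho^{-1}\mathbb B$. Hence

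$$\Phi_0-\Phi_t\le\Delta+\epsilon+\mu d\ln(4GD/\epsilon),$$

and the algorithm stops after $O(d\Delta/\epsilon+d\ln(4GD/\epsilon))$ calls. ∎

### E Proof of Proposition 1

Rescale so that $L=D=1$. Let $\beta=2\sqrt d/\epsilon$, let $Z$ be a standard Gaussian vector, and define

$$\psi(c)=\mathbb E\max_{v\in\mathcal M}\langle c+Z/\beta,v\rangle .$$

This function is convex and has a $\beta$-Lipschitz gradient [Duchi *et al.*, 2012]. The gradient is the expected maximizer, so it lies in $\mathcal M$, and one round estimates it without bias and with variance at most $1/P$. By Jensen's inequality and $\mathbb E\|Z\|\le\sqrt d$,

$$\langle c,\nabla\psi(c)\rangle\ge\max_{v\in\mathcal M}\langle c,v\rangle-\epsilon/2 .$$

The convex conjugate $f^*$ is known to the algorithm and is 1-strongly convex. Let $c^*$ minimize $J(c)=\psi(c)+f^*(-c)$, and put $x^*=\nabla\psi(c^*)$. Optimality gives $\nabla f(x^*)=-c^*$, so $g(x^*)\le\epsilon/2$.

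Theorem 1 of [Dubois-Taine *et al.*, 2022] concerns the sum of a convex $\beta$-smooth function and a known 1-strongly convex function. For $\beta\ge1$ and unbiased gradients of variance at most $1/P$, its Euclidean case gives iterates with

$$\mathbb E[J(c^{(j)})-J(c^*)]\le\frac\beta2\,e^{-j/(4\sqrt\beta)}\|c^{(0)}-c^*\|^2+\frac1{2P\sqrt\beta}.$$

Each iteration takes one round. Start from $c^{(0)}=-\nabla f(0)$, so that $\|c^{(0)}-c^*\|\le1$. Strong convexity then gives $\mathbb E\|c^{(j)}-c^*\|^2\le\beta e^{-j/(4\sqrt\beta)}+1/P$.

In one more round, estimate $\nabla\psi(c^{(j)})$ by an average $\hat x\in\mathcal M$ of $P$ answers. Then

$$\mathbb E\|\hat x-x^*\|\le\beta\,\mathbb E\|c^{(j)}-c^*\|+P^{-1/2}.$$

This is at most $\epsilon/(8G)$ for some $j=O(\sqrt\beta\ln(2dG/\epsilon))$ and some $P$ polynomial in $dG/\epsilon$. The gap $g$ is $2G$-Lipschitz on $\mathcal M$, so Markov's inequality gives $g(\hat x)\le\epsilon$ with probability at least $1/2$. ∎
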